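# Dividends with a Drawdown Penalty: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surplus of an insurer is a Brownian motion with drift, from which dividends are paid at a rate in $[0,u_0]$. Dividends have weight $\beta>0$, time spent with a drawdown above $d>0$ is charged at unit rate, and both are discounted at rate $r>0$ over an infinite horizon. Dudziak and Schmidli found the value function. They showed that it is optimal to pay at the maximal rate, except on one interval around $d$ when $\beta$ is below an explicit constant. We give a short proof of their full result. One inequality for the points where payments stop and resume yields both the existence of a solution to the Hamilton–Jacobi–Bellman equation and its form. It also shows that the interval is shorter than $1/(r\beta)$.

*Classification:* Primary 91B05; Secondary 91G05, 93E20, 60J60

## 1 Introduction

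### 1.1 Problem Formulation

Every dividend moves an insurer's surplus further below its record level. The distance to that level, the *drawdown*, is a natural measure of instability. A company that answers to shareholders and to a regulator must therefore decide at which drawdown sizes it can afford to pay.

Dividend optimisation goes back to de Finetti [5]; for bounded rates in a diffusion model see [1]. The discounted time with a large drawdown is minimised by reinsurance in [3, 4] and by investment in [8]. Dudziak and Schmidli [6] combined the two objectives and solved the resulting problem in their Theorems 3.1 and 4.8.

Their proof is the only one we know of. It first classifies the decreasing solutions of the Hamilton–Jacobi–Bellman (HJB) equation. It then fixes the value at $d$, solves a free boundary problem on each side of $d$, and adjusts that value until the slopes agree. This requires three root-finding steps and the signs of the derivatives of several long exponential expressions.

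We instead start from the upper free boundary, solve the equation backwards to zero, and find a single root. Lemma 2.1 replaces both the classification and the sign computations, and uniqueness comes from the verification theorem.

The model, the formulae and the calculation in Section 3 are due to [6], and the verification argument is standard. Evaluating the equation at switching points is also an idea from [6, Lemma 2.3], where it is applied to decreasing solutions on one side of $d$ at a time. Our observation is that it works for every solution, across $d$, and gives a length bound strong enough to prove existence. Tuning one parameter to meet a boundary condition is the classical shooting method; see [2] for an instance in drift control.

Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Throughout, $\mu\in\mathbb R$ and $\sigma,u_0,\beta,r,d>0$. A strategy $U$ is *admissible* if it is progressively measurable with values in $[0,u_0]$. For an initial drawdown $z\ge0$, the surplus, its running maximum and the drawdown are

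$$
X(t)=\mu t+\sigma W(t)-\int_0^tU(s)\,ds,\qquad M(t)=z\vee\sup_{s\le t}X(s),\qquad \Delta(t)=M(t)-X(t).
$$

The *value function* is $v=\sup_Uv^U$, where

$$
v^U(z)=\mathbb E\int_0^\infty e^{-rt}\big(\beta U(t)-\mathbf 1_{\{\Delta(t)>d\}}\big)\,dt .
$$

Choosing $U=u_0$ gives $v\ge(\beta u_0-1)/r$, and clearly $v\le\beta u_0/r$.

### 1.2 HJB Equation and Verification

After maximising over the dividend rate, the HJB equation reads

$$
\frac{\sigma^2}{2}h''(z)=rh(z)+\mu h'(z)-u_0\big(\beta+h'(z)\big)^++\mathbf 1_{\{z>d\}} .\tag{1.1}
$$

**Definition 1.1.** A *solution* is a function $h\in C^1[0,\infty)$ that is twice continuously differentiable and satisfies (1.1) away from $d$.

We do not require boundedness or monotonicity. By (1.1), $h''$ has one-sided limits at $d$, and the equation holds at $d$ with the left second derivative.

We use two classical results from stochastic calculus.

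* **Itô–Tanaka and occupation times formulae** [7, Chapter VI, Theorem 1.5 and Corollary 1.6]. For a continuous semimartingale $Z$, Itô's formula holds for every function with a Lipschitz derivative, with any Borel version of the second derivative. Moreover, $\int_0^\infty\mathbf 1_{\{Z(t)=d\}}\,d\langle Z\rangle(t)=0$.
* **Zvonkin's theorem** [9]. If $m:\mathbb R\to\mathbb R$ is bounded and Borel, then $dZ=m(Z)\,dt-\sigma\,dW$ has a unique strong solution for every initial value.

**Theorem 1.2 (Verification).** *Let $h$ be a solution with $h'(0)=0$ such that $h$ and $h'$ are bounded. Put $u^*=u_0\mathbf 1_{\{h'\ge-\beta\}}$. Then $h=v$. For each initial drawdown there is an admissible strategy with $U(t)=u^*(\Delta(t))$, and it is optimal.*

*Proof.* Let $U$ be admissible. We have $d\Delta=(U-\mu)\,dt-\sigma\,dW+dM$, and $M$ grows only when $\Delta=0$. By (1.1), $h'$ is Lipschitz, so Itô's formula applies to $e^{-rt}h(\Delta(t))$. The $dM$-term vanishes because $h'(0)=0$. The $dW$-term is a martingale, and $\Delta$ spends zero time at $d$. Inserting (1.1), taking expectations and letting $t\to\infty$ gives

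$$
h(z)-v^U(z)=\mathbb E\int_0^\infty e^{-rt}\Big[u_0\big(\beta+h'(\Delta(t))\big)^+-U(t)\big(\beta+h'(\Delta(t))\big)\Big]dt .
$$

The integrand is non-negative, and it vanishes if $U=u^*(\Delta)$.

It remains to construct such a strategy. Since $h'(0)=0$, there is $\varepsilon>0$ with $u^*=u_0$ on $[0,\varepsilon]$. Put $u^*=u_0$ on the negative axis and alternate between two stages.

1. Pay at rate $u_0$ until $\Delta\ge\varepsilon$.
2. Start the strong solution of $dZ=(u^*(Z)-\mu)\,dt-\sigma\,dW$ at the current drawdown, and pay at rate $u^*(Z)$ until $Z$ hits zero. During this stage $M$ is constant and $\Delta=Z$.

In both stages $U=u^*(\Delta)$. Each completed second stage raises $X$ by at least $\varepsilon$. The drift is bounded and $W$ is uniformly continuous on compact intervals, so only finitely many stages occur in finite time. Hence $U$ is defined for all times and is admissible. $\square$

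## 2 Properties of Solutions

### 2.1 The Differential Equations

On each side of $d$, equation (1.1) is autonomous and globally Lipschitz in $(h,h')$. Apply the Picard–Lindelöf theorem, restarting at $d$. It shows that any values of $h$ and $h'$ at one point determine exactly one solution on $[0,\infty)$. The solution and its derivative depend continuously on that point and those values.

With $u=u_0$ where $h'\ge-\beta$, and $u=0$ where $h'\le-\beta$, equation (1.1) becomes

$$
\frac{\sigma^2}{2}h''-(\mu-u)h'-rh=\mathbf 1_{\{z>d\}}-\beta u .\tag{2.1}
$$

On either side of $d$, the general solution of (2.1) is

$$
\frac{\beta u-\mathbf 1_{\{z>d\}}}{r}+Ae^{\theta_1(u)z}+Be^{-\theta_2(u)z},\qquad 
\theta_{1,2}(u)=\frac{\sqrt{(\mu-u)^2+2r\sigma^2}\pm(\mu-u)}{\sigma^2}>0 .
$$

We abbreviate $\theta_i=\theta_i(u_0)$ and $\lambda_i=\theta_i(0)$. The function $\psi(z)=\theta_2e^{\theta_1z}+\theta_1e^{-\theta_2z}$ satisfies $\psi'(0)=0$, $\psi''>0$ and

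$$
\frac{\psi(z)}{\psi'(z)}+\frac1{\theta_2}=\frac{\theta_1+\theta_2}{\theta_1\theta_2\,(1-e^{-(\theta_1+\theta_2)z})},\qquad z>0.\tag{2.2}
$$

In particular, $\psi/\psi'$ is strictly decreasing.

### 2.2 Form of the Region without Dividends

The following lemma is the main step.

**Lemma 2.1.** *Let $h$ be a solution and $0\le x<y$. Suppose that $h'(x)=h'(y)=-\beta$ and $h'<-\beta$ on $(x,y)$. Then*

$$
x<d<y\qquad\text{and}\qquad y-x<\frac1{r\beta}.
$$

*Proof.* The assumptions imply $h''(x+)\le0\le h''(y-)$. By (1.1), this means

$$
rh(x)+\mathbf 1_{\{x\ge d\}}\le\mu\beta\le rh(y)+\mathbf 1_{\{y>d\}} .
$$

Therefore

$$
0<r\beta(y-x)<r\big(h(x)-h(y)\big)\le\mathbf 1_{\{y>d\}}-\mathbf 1_{\{x\ge d\}}=\mathbf 1_{\{x<d<y\}} .\qquad\square
$$

## 3 Paying at the Maximal Rate

Define

$$
\zeta=\frac{\theta_1\theta_2\,(1-e^{-(\theta_1+\theta_2)d})}{r(\theta_1+\theta_2)},\qquad
w(z)=\begin{cases}\dfrac{\beta u_0}{r}-\zeta\,\dfrac{\psi(z)}{\psi'(d)},&0\le z\le d,\\[2ex]
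\dfrac{\beta u_0-1}{r}+\dfrac{\zeta}{\theta_2}\,e^{-\theta_2(z-d)},&z>d.\end{cases}
$$

At $z=d$, the right side of (2.2) equals $1/(r\zeta)$, so $w$ is continuous. Both pieces have slope $-\zeta$ at $d$, and both solve (2.1) with $u=u_0$. Thus $w\in C^1[0,\infty)$ and

$$
w'(0)=0,\qquad -\zeta=w'(d)\le w'\le0 .\tag{3.1}
$$

**Theorem 3.1** ([6, Theorem 3.1]). *We have $v=w$ if and only if $\beta\ge\zeta$. In that case the constant strategy $U=u_0$ is optimal.*

*Proof.* Since $w$ solves (2.1) with $u=u_0$, it solves (1.1) exactly when $w'\ge-\beta$ everywhere. By (3.1), this is the condition $\beta\ge\zeta$. If it holds, Theorem 1.2 gives $v=w$ and $u^*=u_0$. If $\beta<\zeta$, then $v$ is a solution by Proposition 4.1 below, whose proof does not use the present theorem. Hence $v\ne w$. $\square$

## 4 Construction of the Value Function

From now on let $\beta<\zeta$, and put

$$
\xi_1=\frac{\beta u_0}{r}-\beta\,\frac{\psi(d)}{\psi'(d)},\qquad \xi_2=\frac{\beta u_0-1}{r}+\frac{\beta}{\theta_2}.
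$$

### 4.1 Reduction to One Parameter

For $b\ge d$, let $h_b$ be the solution with $h_b(b)=\xi_2$ and $h_b'(b)=-\beta$. On $[b,\infty)$ it equals

$$
G_b(z)=\frac{\beta u_0-1}{r}+\frac{\beta}{\theta_2}\,e^{-\theta_2(z-b)},
$$

because there $G_b$ solves (2.1) with $u=u_0$ and $G_b'\ge-\beta$. In particular, $h_b$ and $h_b'$ are bounded. If $b>d$, then $h_b''(b)=\beta\theta_2>0$, so

$$
h_b'<-\beta\quad\text{immediately to the left of }b.\tag{4.1}
$$

Only the boundary condition at zero is still missing.

**Proposition 4.1.** *If $\beta<\zeta$, there is $z_g>d$ with $h_{z_g}'(0)=0$. Consequently $v=h_{z_g}$.*

*Proof.* For $b=d$ we claim that

$$
h_d(z)=w(z)-\frac{\zeta-\beta}{\theta_2}\,e^{-\theta_2(z-d)} .
$$

The right side is $C^1$, solves (2.1) with $u=u_0$, and equals $G_d$ on $[d,\infty)$. On $[0,d]$ its slope is at least $-\zeta+(\zeta-\beta)=-\beta$ by (3.1). So it solves (1.1), which proves the claim. Thus $h_d'(0)=(\zeta-\beta)e^{\theta_2d}>0$.

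For $b=d+1/(r\beta)$ we have $h_b'(0)<-\beta$. Otherwise (4.1) gives a point $x\in[0,b)$ with $h_b'(x)=-\beta$ and $h_b'<-\beta$ on $(x,b)$. Lemma 2.1 then yields both $x<d$ and $x>b-1/(r\beta)=d$, which is impossible.

The continuous function $b\mapsto h_b'(0)$ therefore has a zero $z_g>d$, and Theorem 1.2 applies to $h_{z_g}$. $\square$

### 4.2 The Drawdown-Sensitive Case

To write $v$ explicitly, we need two more functions. For $a>0$ and $c\in\mathbb R$, and with $S(t)=e^{\lambda_1t}-e^{-\lambda_2t}$, put

$$
F_a(z)=\frac{\beta u_0}{r}-\beta\,\frac{\psi(z)}{\psi'(a)},\qquad
L_{c,a}(z)=c\,e^{-\lambda_2(z-d)}+\big(c\lambda_2e^{-\lambda_2(a-d)}-\beta\big)\frac{S(z-d)}{S'(a-d)} .
$$

For $a\le d$, the function $F_a$ is the only solution of (2.1) on $[0,a]$ with $u=u_0$, slope $0$ at $0$ and slope $-\beta$ at $a$. Since $S(0)=0$ and $S'>0$, the function $L_{c,a}$ is the only linear combination of $e^{\lambda_1z}$ and $e^{-\lambda_2z}$ with value $c$ at $d$ and slope $-\beta$ at $a$.

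**Theorem 4.2** ([6, Theorem 4.8], with an added length bound). *Let $\beta<\zeta$. There is exactly one triple $(C,z_f,z_g)$ with $C\in\mathbb R$ and $0<z_f<d<z_g$ for which*

$$
h(z)=\begin{cases}
F_{z_f}(z),&0\le z\le z_f,\\
L_{C,z_f}(z),&z_f<z\le d,\\
L_{C+1/r,\,z_g}(z)-1/r,&d<z\le z_g,\\
G_{z_g}(z),&z>z_g
\end{cases}\tag{4.2}
$$

*is a solution of (1.1). This solution is the value function, and*

$$
\xi_2<C<\xi_1,\qquad z_g-z_f<\frac1{r\beta}.
$$

*The feedback rule*

$$
u^*=u_0\mathbf 1_{[0,z_f]\cup[z_g,\infty)}=u_0\mathbf 1_{\{v'\ge-\beta\}}
$$

*defines an admissible optimal strategy.*

*Proof.* Take $z_g$ from Proposition 4.1, so that $v=h_{z_g}$. The set $N=\{v'<-\beta\}$ is an open subset of $(0,z_g)$. By Lemma 2.1, each of its components contains $d$, so there is at most one. Together with (4.1), this gives $N=(z_f,z_g)$ for some $z_f<d$. We have $z_f>0$ because $v'(0)=0$. Lemma 2.1 also gives the length bound, and Theorem 1.2 gives the optimal strategy.

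Now $v$ solves (2.1) with $u=u_0$ on $[0,z_f]$ and with $u=0$ on $N$. Its slope is $0$ at zero and $-\beta$ at $z_f$ and $z_g$. The characterisations of $F$ and $L$ therefore give (4.2) with $C=v(d)$. Since $v$ is strictly decreasing on $N$ and $\psi/\psi'$ is strictly decreasing,

$$
\xi_2=v(z_g)<C<v(z_f)=\frac{\beta u_0}{r}-\beta\,\frac{\psi(z_f)}{\psi'(z_f)}<\xi_1 .
$$

Finally, suppose that (4.2) is a solution for some triple. Then $h$ and $h'$ are bounded and $h'(0)=0$, so $h=v$ by Theorem 1.2. Hence $C=v(d)$. By the formulae for $F$ and $G$, the points $z_f$ and $z_g$ are the first and the last at which $v'=-\beta$. So the triple is unique. $\square$

This completes the proof. The following remark only translates the statement into the notation of [6].

**Remark 4.3.** The four pieces in (4.2) are the functions $\bar f_C,\underline f_C,\underline g_C,\bar g_C$ of [6], as they solve the same linear boundary value problems. There the thresholds are regarded as functions of $C\in(\xi_2,\xi_1)$. The point $z_f^C$ is the one for which the first two pieces solve (1.1) on $[0,d]$, and $z_g^C$ is the one for which the last two solve it on $(d,\infty)$. Theorem 4.2 gives uniqueness among all triples, and hence among the triples $(C,z_f^C,z_g^C)$.

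We have not needed these two functions, but Lemma 2.1 also shows that they exist.

* Continue $F_a$ from $[0,a]$ as a solution of (1.1). Since $F_a''(a)<0$, the lemma keeps its slope below $-\beta$ on $(a,d]$. Its value at $d$ is thus at most $F_a(a)$, which tends to $-\infty$ as $a\downarrow0$. That value is continuous in $a$ and equals $\xi_1$ for $a=d$, so it attains every $C<\xi_1$.
* Likewise $h_b'<-\beta$ on $[d,b)$, so $h_b(d)\ge\xi_2+\beta(b-d)$, with equality for $b=d$. Hence $h_b(d)$ attains every $C>\xi_2$.

They are single-valued by the maximum principle. The difference $D$ of two solutions satisfies $\sigma^2D''=2rD$ wherever $D'=0$. If $D(d)=0$ and $D'(0)=0$, then $D$ has no positive maximum or negative minimum on $[0,d]$, so it vanishes there. The same holds on $[d,\infty)$ if $D(d)=D(\infty)=0$. $\blacksquare$

## 5 Conclusion

We have recovered the value function and the optimal strategy of [6] in both regimes. For $\beta\ge\zeta$, dividends are always paid at the maximal rate. For $\beta<\zeta$, they are suspended on a single interval around $d$, whose upper end is the only zero of $b\mapsto h_b'(0)$ on $(d,\infty)$.

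Lemma 2.1 explains this shape. Across a maximal interval without dividends, $rv$ falls by more than $r\beta$ times the length of the interval, and the HJB equation forces the penalty to rise by at least as much. The penalty rises only once, at $d$, and only by one unit. So there is room for just one such interval, and its length is below $1/(r\beta)$ whatever the drift, the volatility and the maximal rate.
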